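Claude

*Autonomous unpublished manuscript*

# THE NUMBER OF CELLS NEEDED BY DEFORMED VORONOI TESSELLATIONS

**Abstract**

Blackwell and Møller model planar tessellations by displacing the vertices of a Voronoi tessellation. We show that this model can need one third more cells than the tessellation it is meant to reproduce. For each $n\ge4$ we give a convex tessellation with $n$ cells such that any deformed Voronoi tessellation, with nuclei in general position, whose edges contain its edges or are sufficiently close to them in the Hausdorff metric has at least $\lfloor 4(n-1)/3\rfloor$ cells. For containment this is the exact worst case among trivalent tessellations with angles less than $\pi$, under two conditions on the boundary cells and with boundary vertices allowed to move. The proof rests on a sharp result for polyhedra: every triangulation of the sphere with $n\ge5$ vertices is a contraction of an inscribable one with at most $\lfloor(4n-5)/3\rfloor$ vertices. We also show that the posterior for the number of cells can be inconsistent, and that planar sections of the spatial Poisson–Voronoi tessellation require a positive density of extra cells.

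*Keywords:* Voronoi tessellation; deformed template; Delaunay triangulation; inscribable polyhedron; posterior inconsistency.

AMS Subject Classification: Primary 60D05; Secondary 52B10; 05C10; 62M30

## 1. Introduction

Voronoi tessellations are standard models for cellular patterns, but they are rigid: $n$ cells are governed by $2n$ coordinates, whereas a general trivalent tessellation has about $4n$. Blackwell and Møller [2] supplied the missing freedom by displacing the vertices. They used the resulting priors to reconstruct animal territories and metal grains, and to estimate the number of cells. Displacement leaves the combinatorial type unchanged, however, and not every type occurs for a Voronoi tessellation. In this paper we determine what this restriction costs in extra cells.

The restriction itself is classical. It is equivalent to the inscribability of a polyhedron in the sphere, for which Steinitz [14] found the first obstructions and Rivin [13] a characterization; see also [5, 6, 8]. The problem of covering a given tessellation by the edges of an undeformed Voronoi tessellation is studied in [1, 9], and the bound in [1] depends on the geometry of the tessellation.

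For the combinatorial problem, the best upper bound we can extract from earlier work is about $5n/3$. It follows by subdividing the fewer than $2n/3$ edges with which Cardinal et al. [3] meet all separating triangles, and then applying [6]. The constant $4/3$ occurs in Kawarabayashi and Ozeki's theorem on spanning closed walks [11]. Short walks do not give inscribability, since even a Hamiltonian triangulation need not be inscribable.

Let $S\subset\mathbb R^2$ be compact and convex with non-empty interior. A *tessellation* $T$ divides $S$ into finitely many cells, each a closed topological disc, by line segments called edges. Edges meet each other and $\partial S$ only at their endpoints, the vertices. There are three edges at each interior vertex and one at each boundary vertex. We write $|T|$ for the number of cells and $E(T)$ for the union of the edges. By Euler's formula, $T$ has $2|T|-2$ vertices.

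Let $V(x)$ be the Voronoi tessellation of $S$ with nuclei $x\subset\operatorname{int}S$. We always assume general position: no three nuclei are collinear, no four are cocircular, and no vertex of the planar Voronoi diagram lies on $\partial S$. This holds almost surely for the random nuclei of [2]. A *deformed Voronoi tessellation* is a tessellation which is the image, cell by cell, of some $V(x)$ under an orientation-preserving homeomorphism of $S$. This is the class in [2], with boundary vertices allowed to move as in [2, Remark 4.3]. Our lower bounds therefore also hold when boundary vertices are fixed.

For the tessellation $T$ to be reproduced we use two conditions:

(A1) all angles at interior vertices are less than $\pi$, so that the cells are convex;

(A2) no cell meets $\partial S$ in more than one arc.

A *chord* is an edge with two interior endpoints which separates two cells meeting $\partial S$. We say that $T'$ *covers* $T$ if $E(T)\subseteq E(T')$. The distance between two tessellations is the Hausdorff distance between their edge sets.

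**Theorem 1.** *Let $n\ge4$.*

*(a) There is a tessellation $T_n$ with $n$ cells and no chords, satisfying (A1) and (A2), such that every deformed Voronoi tessellation which covers $T_n$, or is sufficiently close to $T_n$, has at least $\lfloor4(n-1)/3\rfloor$ cells.*

*(b) Every tessellation with $n$ cells and $r$ chords which satisfies (A1) and (A2) is covered by a deformed Voronoi tessellation with at most $\lfloor4(n+r-1)/3\rfloor$ cells.*

Section 2 proves (a). The examples are of Steinitz's type, and for covers the bound follows quickly from an inequality of Dillencourt [5]. Approximation needs a further argument, since non-convex cells can pass through narrow gaps. Section 3, the main part of the paper, proves (b). Section 4 returns to the two applications in [2], and Section 5 discusses the scope of the results.

## 2. Lower bounds for the number of cells

### 2.1. A general inequality

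A *hole* of a planar set is a bounded component of its complement. Dillencourt [5] proved that deleting $j\ge2$ vertices from a non-degenerate Delaunay triangulation leaves at most $j-2$ components containing no vertex of the convex hull. Each hole of a union of cells of $V(x)$ gives such a component, and homeomorphisms of $S$ preserve holes. Hence:

(D) if a union of $j$ cells of a deformed Voronoi tessellation has $h\ge1$ holes, then $h\le j-2$.

Call a family $O$ of at least two cells of $T$ a *frame* if no three of its cells share a vertex. Its *walls* are the edges between two of its cells, and $e(O)$ is their number.

**Proposition 1.** *Let $T$ satisfy (A1), and let $O_1,\dots,O_q$ be disjoint frames. Every deformed Voronoi tessellation $T'$ which covers $T$, or is sufficiently close to $T$, satisfies*
$$|T'|\ge|T|+\sum_{i=1}^q\big(e(O_i)-2|O_i|+3\big).\tag{1}$$

*Proof.* No two walls share an endpoint, even if they belong to different frames. For a frame $O$, draw a plane graph $Q$ with a node inside each cell of $O$ and an arc for each wall. The arc consists of the two segments joining a point in the relative interior of the wall to the adjacent nodes.

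Suppose that $T'$ covers $T$. The graph $Q$ has at least $e(O)-|O|+1$ bounded faces. Each contains an endpoint of a wall, hence interior points of a cell outside $O$, and hence a hole of $\bigcup O$. If $e(O)-2|O|+3>0$, then (D) shows that $\bigcup O$ consists of at least $e(O)-|O|+3$ cells of $T'$. It always consists of at least $|O|$ cells. Summing over the frames gives (1).

For approximation, it suffices to prove (1) for large $k$ when deformed Voronoi tessellations $T^k$ with a fixed underlying graph converge to $T$, and each of their vertices converges. Each edge of $T^k$ tends to a segment or point in $E(T)$, and these limits cover $E(T)$. By (A1), each limit lies in a single edge of $T$.

Let $\mu(v)$ be the number of vertices of $T^k$ tending to the vertex $v$ of $T$. For each edge of $T$ at $v$, some non-degenerate limit segment lies in that edge and ends at $v$. In particular $\mu(v)\ge1$. Call a wall *thin* if it has an endpoint with $\mu(v)=1$. We claim that a frame $O$ has at most $2|O|-3$ thin walls. Every other wall accounts for two extra vertices, and so for one extra cell, so the claim implies (1).

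Retain only the arcs of $Q$ belonging to thin walls, and position each as follows, using an endpoint $v$ with $\mu(v)=1$.

- If $v$ is interior, the three edges at the vertex tending to $v$ follow the three edges of $T$ at $v$, and no other limit segment contains $v$. Let the arc cross the wall so near $v$ that it meets just one limit segment, in its relative interior.
- If $v\in\partial S$, let the arc go from one node to $\partial S$, run a short distance along $\partial S$ through $v$, and go to the other node. For large $k$ it can meet $E(T^k)$ only in a boundary vertex tending to $v$.

In both cases the arc meets $E(T^k)$ at most once for large $k$. It therefore lies in the union of the cells of $T^k$ containing its two nodes.

Let $Q'$ be a connected component of the resulting graph, with $j\ge2$ nodes. A bounded face $D$ of $Q'$ is a simply connected subset of $\operatorname{int}S$. Let $t\ge1$ be the number of endpoints in $D$ of walls belonging to $Q'$. For large $k$, the tessellation $T^k$ has $t'\ge t$ vertices in $D$, all of degree three.

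An edge from one of these vertices can leave $D$ only by meeting an arc. It then runs along a part of the corresponding wall which lies in $D$ and ends at one of the $t$ endpoints. So at most $t$ edge-ends lead out of $D$. If the edges within $D$ formed a forest, at least $t'+2$ would do so. Thus $D$ contains a cycle of $T^k$, and hence a whole cell of $T^k$.

It follows that the union of the at most $j$ cells of $T^k$ containing nodes of $Q'$ has a hole in every bounded face of $Q'$. By (D), $Q'$ has at most $j-2$ bounded faces, and hence at most $2j-3$ arcs. Summing over components proves the claim. ∎

### 2.2. The extremal tessellations

To *truncate* an interior vertex is to replace it by a small triangular cell with one corner on each of its three edges. This preserves (A1).

*Proof of Theorem 1(a).* Write $n=3m-5+i$ with $m\ge3$ and $i\in\{0,1,2\}$. Start with three cells meeting at one interior vertex at angles less than $\pi$, and make any $m-3$ truncations. This gives $m$ cells, $3m-6$ edges and $2m-5$ interior vertices. Truncate each of these vertices, and then make $i$ further truncations, to obtain $T_n$.

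The three edges between the boundary cells reach $\partial S$, so there are no chords, and (A2) is clear. The first $m$ cells form a frame with $3m-6$ walls. The bound in (1) is $n+m-3=\lfloor4(n-1)/3\rfloor$. ∎

## 3. Construction of covers

### 3.1. Triangulations and inscribability

A *triangulation* is a simple graph with at least four vertices, embedded in the sphere with triangular faces. It is *inscribable* if it is the graph of a convex polyhedron with all vertices on a sphere. A triangle is *separating* if it is not a face.

An *expansion* of a triangulation $G$ is a triangulation whose vertices are partitioned into connected *classes*, one for each vertex of $G$, so that the classes of adjacent vertices are joined by an edge. By planarity no other pairs of classes are joined.

**Theorem 2.** *Every triangulation with $n\ge5$ vertices has an inscribable expansion with at most $\lfloor(4n-5)/3\rfloor$ vertices, in which the class of any vertex lying on no separating triangle is a single vertex. The bound is best possible for every $n\ge5$.*

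A *block* is a triangulation without separating triangles. It is either $K_4$, or has at least six vertices and minimum degree at least four. Cutting a triangulation along all its separating triangles produces blocks, called its *pieces*.

A *patch* is a triangulation with a distinguished outer face $abc$; its other vertices and faces are *inner*. Each piece of a patch inherits an outer face. The *children* of a piece are those of its inner faces which are separating triangles of the patch.

To *stack* a face is to insert a new vertex, its *leaf*, joined to its three corners. We write $B^{\mathcal F}$ for $B$ with all faces in $\mathcal F$ stacked.

For edge weights $w$ and a vertex set $X$, let $w[X]$ be the weight of the edges within $X$, and $w(\delta X)$ that of the edges leaving $X$. Weights on a triangulation with vertex set $V$ are *admissible* if they are positive, sum to 2 at every vertex, and satisfy
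$$w(\delta X)>2,\quad\text{equivalently}\quad w[X]<|X|-1,\qquad\text{whenever }2\le|X|\le|V|-2.\tag{2}$$
In particular, admissible weights are less than 1. We use three known results.

(R) A triangulation is inscribable if and only if it has admissible weights [13]. The weights are the exterior dihedral angles of an ideal hyperbolic polyhedron, divided by $\pi$.

(DS) Every block is inscribable [6].

(JY) If no piece of a patch has more than two children, then the patch has a Hamilton cycle through any two prescribed edges of its outer face [10, (4.2)].

We shall modify the pieces one at a time and then glue them together. The difficulty is that only one new vertex is available for every three old ones, so no constant may be lost in any piece.

### 3.2. Flexible patches

The idea of averaging Hamilton cycles to obtain weights comes from [6].

**Lemma 1.** *Stacking at most three faces of a block gives an inscribable triangulation.*

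*Proof.* Let $F_1,F_2,F_3$ be distinct faces of the block $B$. Take $F_i$ as outer face, stack the other two, apply (JY), and bypass the two leaves. This gives a Hamilton cycle $Z_i$ of $B$ with four distinct marked edges: two for $F_i$ and one for each of the other faces.

Let $w$ be the average of the indicator functions of $Z_1,Z_2,Z_3$ and of admissible weights given by (DS). Then $w$ is admissible. Each mark for $F_i$ contributes $1/4$ to a load $\ell_i$ on the marked edge. Thus $\ell_i$ is carried by the edges of $F_i$ and has total 1, and $\ell_1+\ell_2+\ell_3<w$ on every edge. By a small change we may assume that $\ell_i$ is positive on all three edges of $F_i$.

Stack the required faces in turn. When inserting the leaf $u$ of $F_i$, move the weight $\ell_i(pq)$ from each edge $pq$ of $F_i$ to both edges of the path $puq$. All weights are positive, all vertex sums equal 2, and no cut loses weight. Up to complementation, the only new cases of (2) are the sets $\{u,v\}$. These hold because the weights at $u$ are less than 1. ∎

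A *tour* of a patch is a walk between two outer vertices, possibly equal, whose intermediate vertices are exactly the inner vertices, each visited once. A patch with outer face $abc$ is *flexible at $c$* if it is inscribable and has tours with ends $(a,b)$, $(a,c)$, $(b,c)$ and $(c,c)$.

Write $F_{ab}$ for the inner face on the edge $ab$, and similarly $F_{ca}$ and $F_{cb}$. A set $\mathcal R$ of inner faces is *free at $c$* if $F_{ab}\notin\mathcal R$ and either $|\mathcal R|\le1$, or $|\mathcal R|=2$ and $\mathcal R$ contains $F_{ca}$ or $F_{cb}$.

**Lemma 2.** *If $B$ is a block and $\mathcal R$ is free at $c$, then $B^{\mathcal R}$ is flexible at $c$.*

*Proof.* Lemma 1 gives inscribability, and (JY) gives the three tours with distinct ends. If $B=K_4$, go from $c$ to the inner vertex of $B$ and back, passing through the leaves of $F_{ca}$ and $F_{cb}$ when present.

Otherwise assume by symmetry that $\mathcal R$ contains at most one face $F$ besides $F_{ca}$. Write $F_{ca}=caz$ and $F_{ab}=abz'$. Contract $ab$ to a vertex $o$. This gives a triangulation in which all faces of $B$ except $abc$ and $F_{ab}$ survive. Take $ocz$ as its outer face.

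Since $B$ is a block, each separating triangle now comes from a cycle $apqb$ of $B$ with $p,q\notin\{c,z'\}$. It therefore separates $c$ from $z'$. So these triangles are nested, and each piece has at most one child. After $F$ is stacked, each piece has at most two.

Apply (JY) to the edges $oc$ and $oz$, and delete $o$. We obtain a path from $c$ to $z$ through all vertices of $B^{\mathcal R}$ except $a$, $b$ and the leaf of $F_{ca}$. Return from $z$ to $c$, through that leaf if it is present. ∎

The next lemma is the gluing step.

**Lemma 3.** *Let $H$ have admissible weights $w$, and let the cycle of neighbours of a vertex $u$ be partitioned into non-empty paths $L_a,L_b,L_c$. Let $p_a,p_b,p_c$ be the total weights from $u$ to these paths, and assume $p_a,p_b<1$. Let $K$ be flexible at $c$, with inner vertex set $U$, where $|U|\ge2$.*

*Then $u$ can be replaced by the graph $K[U]$ to give a triangulation $H'$, in which each edge $av$ of $K$ with $v\in U$ is represented by edges from $v$ to a non-empty subpath of $L_a$, and likewise for $b$ and $c$. Moreover, $H'$ has admissible weights which are arbitrarily close to $w$ on $H-u$, and for which the edges representing any one such edge have total weight less than 1.*

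*Proof.* Average the indicator functions of the four tours, in the order listed in the definition, with coefficients
$$p_ap_b,\qquad p_a(1-p_b),\qquad(1-p_a)p_b,\qquad(1-p_a)(1-p_b).$$
This gives weights $w^0\in[0,1]$ on the edges of $K$ meeting $U$. Their sums are 2 at the vertices of $U$, and $p_a,p_b,p_c$ at $a,b,c$. Also $w^0[X]\le|X|-1$ for non-empty $X\subseteq U$.

Let $L_a=a_1\dots a_s$, and let $v_1\dots v_t$ be the path of inner neighbours of $a$ in $K$, both ordered from the side of $c$ to the side of $b$. Partition $[0,p_a]$ into consecutive intervals of lengths $w(ua_i)$, and again into consecutive intervals of lengths $w^0(av_j)$. Passing from left to right, and breaking ties arbitrarily, gives a sequence of pairs $(i,j)$ from $(1,1)$ to $(s,t)$ in which one index increases by one at each step. Join $a_i$ to $v_j$ for these pairs, with weight the length of the overlap of their intervals.

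These edges triangulate the strip between the two paths. Doing the same for $b$ and $c$ defines $H'$. Keeping $w$ on $H-u$, we have non-negative weights on $H'$, still denoted $w^0$, with all vertex sums equal to 2.

We check (2) when neither $X$ nor its complement lies in $U$. As $H-u$ has at least three vertices, we may assume by complementation that two of them lie outside $X$. If $X\cap U=\emptyset$, then (2) is inherited from $H$. Otherwise
$$w^0[X]\le w^0[X\cap U]+w[(X\setminus U)\cup\{u\}]<|X\cap U|-1+|X\setminus U|=|X|-1.$$

Now take admissible weights $w^1$ on $K$, and share the weight of each edge meeting $U$ equally among its representatives. On the edges of $H'$ meeting $U$, use $(1-\varepsilon)w^0+\varepsilon w^1$. These weights are positive, satisfy (2) for $X\subseteq U$, and give the representatives of each edge a total less than 1.

The vertex sums outside $U$ are now wrong by $O(\varepsilon)$. The graph $H-u$ is connected and contains a triangle, so its vertex–edge incidence matrix has full row rank. The errors can therefore be corrected by changes of order $\varepsilon$ on $H-u$. For small $\varepsilon$, all the strict inequalities persist. ∎

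### 3.3. Removal of separating triangles

To *split* a vertex $v$ *along* two of its neighbours $u,u'$ is to replace $v$ by two adjacent copies. Both are joined to $u$ and $u'$, and each takes one of the two remaining arcs of neighbours. This is an expansion with one extra vertex. Every old face persists, with a copy of $v$ in place of $v$. In a patch, the corners of the outer face keep their names.

**Lemma 4.** *Split $v$ along non-adjacent vertices $u,u'$. Contracting the new edge maps the separating triangles of the new graph injectively into those of the old one. No triangle through $v$ which separates $u$ from $u'$ is in the image.*

*Proof.* A triangle containing both copies of $v$ is a face. Any other triangle contracts to a triangle. A separating triangle could become a face only if one of its sides consisted of a single copy of $v$, and this is impossible because both copies have degree at least four.

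Two triangles with the same image $vpq$ would force $\{p,q\}=\{u,u'\}$, contrary to non-adjacency. Finally, if $vpq$ separates $u$ from $u'$, then neither copy of $v$ is adjacent to both $p$ and $q$. ∎

For the rest of this subsection, $B$ is a block with $m$ vertices and $\mathcal F$ is a proper subset of its faces. Each $F\in\mathcal F$ is given a *credit* $\kappa_F\in\{1,2,3\}$, and $4-\kappa_F$ of its corners are designated *good*. Write $\kappa(\mathcal F)$ for the total credit.

Form a graph on $\mathcal F$ by joining two faces if some vertex is a good corner of both. Let $s(\mathcal F)$ be $|\mathcal F|$ minus the size of a maximum matching in this graph.

**Lemma 5.** *At most $s(\mathcal F)$ splits, made at corners of faces in $\mathcal F$ or their copies, turn $B^{\mathcal F}$ into a block $B'$. Each $F\in\mathcal F$ has a good corner $c_F$ such that the leaf of $F$ has just one neighbour in $B'$ from the class of each of the other two corners. If $m\ge6$, any prescribed pair of adjacent faces outside $\mathcal F$ can be kept adjacent.*

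*Proof.* Take a maximum matching. Assign each matched pair to a common good corner, and each unmatched face to any of its good corners. This defines $c_F$. If $t_v$ faces are assigned to $v$, then $\sum_v\lceil t_v/2\rceil\le s(\mathcal F)$.

Treat the vertices $v$ in turn, and let $u_1,\dots,u_t$ be the leaves assigned to $v$, in cyclic order. Split $v$, or the appropriate copy, along $(u_1,u_2),(u_3,u_4),\dots$. If $t\ge3$ is odd, finish with $(u_{t-1},u_t)$. If $t=1$, choose a neighbour $v'$ of $v$ in $B$ which is not a corner of the face of $u_1$, and split along $u_1$ and a neighbour of $v$ in the class of $v'$.

Every split is along non-adjacent vertices. When a leaf is used for the first time, its three neighbours form a separating triangle, which disappears by Lemma 4. There were $|\mathcal F|$ separating triangles at the start, so none remain. A leaf gains a neighbour only when a split is made along it, and that neighbour is in the class of $c_F$.

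Two faces outside $\mathcal F$ cease to be adjacent only if their common edge is an edge $vv'$ chosen in the case $t=1$. If $m\ge6$, there are at least two choices of $v'$, so one prescribed edge can be avoided. ∎

We now compare the number of splits with the available credit. Put
$$\Sigma(\mathcal F)=m+\kappa(\mathcal F)-3s(\mathcal F).$$

**Lemma 6.** *(i) If at least two faces of $B$ lie outside $\mathcal F$, then $\Sigma(\mathcal F)\ge2$.*

*(ii) Suppose $m\ge6$ and the outer face $abc$ is not in $\mathcal F$. Then some $\mathcal R\subseteq\mathcal F$, free at $c$, satisfies $\Sigma(\mathcal F\setminus\mathcal R)+\kappa(\mathcal R)\ge4$.*

*Proof.* We use the Gallai–Edmonds theorem [12, Section 3.2]. It gives a subset of $\mathcal F$ whose deletion leaves components $\mathcal C$ satisfying $s(\mathcal F)=\sum_{\mathcal C}\lceil|\mathcal C|/2\rceil$, such that each member of an odd component is missed by some maximum matching.

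Let $t_{\mathcal C}$ count the vertices which are good corners of faces in $\mathcal C$. No vertex is counted for two components. If $m_0$ vertices are counted for none, then
$$\Sigma(\mathcal F)\ge m_0+\sum_{\mathcal C}\sigma_{\mathcal C},\qquad\sigma_{\mathcal C}=t_{\mathcal C}+\kappa(\mathcal C)-3\lceil|\mathcal C|/2\rceil.\tag{3}$$
Put $\tau_{\mathcal C}=t_{\mathcal C}+\sum_{F\in\mathcal C}(\kappa_F-3/2)$. Then $\sigma_{\mathcal C}$ equals $\tau_{\mathcal C}$ for even components and $\tau_{\mathcal C}-3/2$ for odd ones.

We claim that $\tau_{\mathcal C}\ge5/2$. Suppose $\mathcal C$ contains $j\ge1$ faces of credit 1. All their corners are good, and they do not cover the sphere, so Euler's formula gives $j\le2t_{\mathcal C}-5$. Hence $\tau_{\mathcal C}\ge t_{\mathcal C}-j/2\ge5/2$. If there is no such face, then any $F\in\mathcal C$ gives $\tau_{\mathcal C}\ge(4-\kappa_F)+(\kappa_F-3/2)=5/2$.

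As $\sigma_{\mathcal C}$ is an integer, it is at least 1 for odd components and at least 3 for even ones. In particular $\Sigma(\mathcal F)\ge1$. If $f=2m-4-|\mathcal F|$ is the number of faces outside $\mathcal F$, we also have
$$t_{\mathcal C}=m\quad\Longrightarrow\quad\tau_{\mathcal C}\ge m-|\mathcal F|/2=2+f/2.\tag{4}$$

By (3), $\Sigma(\mathcal F)=1$ requires a single odd component, with $t_{\mathcal C}=m$ and $\tau_{\mathcal C}=5/2$. Then (4) gives $f\le1$, which proves (i).

For (ii), take $\mathcal R=\emptyset$ if $\Sigma(\mathcal F)\ge4$. If an odd component contains a face $F\ne F_{ab}$, take $\mathcal R=\{F\}$. Removing $F$ lowers $s$ by one, so the quantity in (ii) equals $\Sigma(\mathcal F)+3\ge4$.

In the remaining case $\Sigma(\mathcal F)\le3$, and the only possible odd component is $\{F_{ab}\}$. There must be an even component, since otherwise (3) gives $\Sigma(\mathcal F)\ge m-2\ge4$. By (3) it is the only component, and has $t_{\mathcal C}=m$ and $\tau_{\mathcal C}=3$. By (4), at most one inner face lies outside $\mathcal F$. So $\mathcal F$ contains a two-element set $\mathcal R$ which is free at $c$, and (i) applied to $\mathcal F\setminus\mathcal R$ completes the proof. ∎

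### 3.4. Assembling the pieces

Let $P$ be a patch with outer face $abc$, let $B$ be its piece with that outer face, and let $\mathcal F$ be the set of children of $B$. Each $F\in\mathcal F$ is the outer face of a smaller patch $P_F$. A *plan* for $(P,c)$ is defined recursively. It consists of:

(P1) a patch $K$, flexible at $c$, obtained from $B^{\mathcal F}$ by splitting corners of children or their copies;

(P2) for each $F\in\mathcal F$, a corner $c_F$ such that the leaf of $F$ has just one neighbour in $K$ from the class of each of the other two corners, together with a plan for $(P_F,c_F)$.

The *cost* of a plan is its total number of splits, at all levels.

**Lemma 7.** *For every patch $P$ with $k$ inner vertices there is a $\kappa\in\{1,2,3\}$ such that, for $4-\kappa$ of its outer vertices $c$, the pair $(P,c)$ has a plan of cost at most $(k-\kappa)/3$.*

*Proof.* We use induction on $k$. Give each child $F$ the credit $\kappa_F$ and the good corners which the lemma supplies for $P_F$.

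For a set $\mathcal R\subseteq\mathcal F$ to be chosen, apply Lemma 5 to $\mathcal F\setminus\mathcal R$ and put $K=(B')^{\mathcal R}$. For $F\in\mathcal R$, let $c_F$ be any good corner. By Lemma 2 this gives a plan, provided $\mathcal R$ is free at $c$ in $B'$. If $B$ has $m$ vertices and $P_F$ has $k_F$ inner vertices, then $k=m-3+\sum k_F$, so the cost $N$ satisfies
$$k-3N\ge m-3+\kappa(\mathcal F)-3s(\mathcal F\setminus\mathcal R)=\Sigma(\mathcal F\setminus\mathcal R)+\kappa(\mathcal R)-3.\tag{5}$$
An inner face of $B$ other than $F_{ab}$ cannot become the inner face on $ab$ in $B'$, because it does not meet both of the classes of $a$ and $b$. There are three cases.

*Case $m\ge6$.* For any corner $c$, take $\mathcal R$ from Lemma 6(ii). If $|\mathcal R|=2$, use the last assertion of Lemma 5 to keep a member $F_{ca}$ or $F_{cb}$ of $\mathcal R$ adjacent to the outer face. Then $\mathcal R$ remains free, and (5) is at least 1. Take $\kappa=1$.

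*Case $m=4$ and $d=|\mathcal F|\le2$.* There are $3-d$ choices of the corner $c$ for which $F_{ab}\notin\mathcal F$. For these, $\mathcal R=\mathcal F$ is free and no splits are made in $B$. Then (5) is at least $1+d$. Take $\kappa=1+d$. This case includes the start of the induction.

*Case $m=4$ and $|\mathcal F|=3$.* For any corner $c$, take $\mathcal R=\{F_{ca},F_{cb}\}$. There is a single split, and it detaches at most one of these two faces from the outer face. So $\mathcal R$ remains free, and (5) is at least $1+3-3=1$. Take $\kappa=1$. ∎

*Proof of Theorem 2.* Let $B$ be any piece of the triangulation $G$, with $m$ vertices, and let $\mathcal F$ consist of the faces of $B$ which are separating in $G$. Each bounds a patch $P_F$, and Lemma 7 supplies credits, good corners and plans.

Let $\mathcal R$ consist of three members of $\mathcal F$, or of all of them if there are fewer. Form $K=(B')^{\mathcal R}$ and choose the corners $c_F$ as in the last proof. By Lemma 1, $K$ is inscribable. The total number $N$ of splits in $K$ and in the plans satisfies
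$$n-3N\ge\Sigma(\mathcal F\setminus\mathcal R)+\kappa(\mathcal R).$$
If $|\mathcal R|=3$, the right side is at least 5 by Lemma 6(i). Otherwise it equals $m+\kappa(\mathcal F)$, which is at least 5 because $G\ne K_4$. Hence $N\le(n-5)/3$.

It remains to carry out the plans. At each stage let $G'$ be $G$ with the interiors of the untreated patches contracted to single leaves. We maintain an expansion $H$ of $G'$, with admissible weights, in which the leaf of each untreated $P_F$ has three properties:

- it is a class by itself;
- its neighbours form three paths, one in the class of each corner of $F$;
- its edges to each of the two paths not belonging to $c_F$ have total weight less than 1.

Initially $G'=B^{\mathcal F}$ and $H=K$. The last property holds because the two paths are single vertices.

Take an untreated patch $P_F$. If it has one inner vertex, there is nothing to do. Otherwise use Lemma 3 to replace its leaf by the flexible patch of its plan. Any inner copies of the corners of $F$ join the classes of those corners. The classes remain connected and all required adjacencies are present, so we have an expansion of the next graph $G'$.

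The new leaves have the three properties by (P2) and Lemma 3. The other untreated leaves were not adjacent to the replaced one, and their weights change arbitrarily little, so they retain the properties. We end with an inscribable expansion of $G$ on $n+N$ vertices. Only vertices on separating triangles have been split.

For sharpness, write $n=3m-4+i$ with $m\ge3$ and $i\in\{0,1,2\}$. Stack all $2m-4$ faces of a triangulation on $m$ vertices (a triangle if $m=3$), and then stack $i$ more faces. In an inscribable expansion, let $X$ be the union of the classes of the first $m$ vertices. Deleting $X$ leaves $2m-4$ components, each joined to $X$ by admissible weight at least 2. Since $X$ spans an edge, $2|X|>2(2m-4)$. Thus there are at least $m-3=\lfloor(n-5)/3\rfloor$ extra vertices. ∎

### 3.5. From expansions to covers

We use the following consequence of Floater's theorem [7, Theorem 4.1]. Map the boundary of a triangulated disc homeomorphically, and linearly on edges, onto the boundary of a convex polygon. If no interior edge has both ends on one side of the polygon, then this map extends to a straight-line embedding of the disc.

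*Proof of Theorem 1(b).* Let $G(T)$ be the adjacency graph of the cells of $T$ and the exterior of $S$, the latter denoted $\infty$. By (A1) and (A2), it is a triangulation on $n+1$ vertices. Its separating triangles through $\infty$ correspond to the chords.

If $\infty pq$ is such a triangle, split $p$ along the third vertices of the two faces on $pq$. These lie on opposite sides of the triangle, so Lemma 4 applies. After at most $r$ splits, $\infty$ lies on no separating triangle. Theorem 2 now gives an inscribable expansion $H$ of $G(T)$ in which $\{\infty\}$ is a class and there are at most $4(n+r-1)/3$ other vertices.

Stereographic projection from $\infty$ realizes $H-\infty$ as the Delaunay triangulation of a point set $x$. After a small perturbation and a similarity, $x$ is in general position, and all nuclei and Voronoi vertices lie in $\operatorname{int}S$. The edges and boundary arcs of $V(x)$ then form the cubic dual graph $\Gamma$ of $H$. We must redraw $\Gamma$ so that it contains $E(T)$.

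Keep only the edges of $\Gamma$ which separate different classes, and discard isolated vertices. The resulting graph has degrees two and three, and has one face for each class. It is connected, because $G(T)$ has no cut vertex. Suppressing its vertices of degree two leaves $3(n+1)-6$ edges by Euler's formula, so exactly one for each edge of $G(T)$. Thus $\Gamma$ contains a subdivision of the graph $E(T)\cup\partial S$, with $\partial S$ corresponding to the outer cycle.

Choose such a subdivision with as few edges as possible. By 3-connectivity its embedding agrees with that of $T$, after reflecting $x$ if necessary. No further edge of $\Gamma$ joins two vertices of one subdivided edge of $T$, since it would give a shortcut. No further edge joins two vertices of the outer cycle, since facial cycles of a 3-connected plane graph are induced.

Place the vertices of the subdivision in order along $E(T)\cup\partial S$. In each cell of $T$, those on its boundary span a convex polygon. The vertices of $T$ on the cell are proper corners of this polygon, by (A1) and the convexity of $S$. Triangulate the part of $\Gamma$ belonging to the cell by adding a vertex in each face. Floater's theorem applies by the preceding paragraph. Delete the added vertices, and draw the outer cycle along $\partial S$. The result is a deformation of $V(x)$ which covers $T$. ∎

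## 4. Consequences for the applications

### 4.1. Reconstruction of territories

In [2], an edge set $E$ is observed through a Poisson process with intensity
$$\rho(s)=\alpha+\beta g\big(d(s,E)/(2\gamma)\big).$$
Here $g$ is continuous, $g(0)=1$, $0\le g(d)<1$ for $d>0$, and $g(d)=0$ for $d\ge1$.

We take the prior [2, equation (5)] with all nuclei unknown and boundary vertices undisplaced. It is proper and has positive density on all valid configurations of nuclei and displacements. We give $\theta=(\alpha,\beta,\gamma)$ an independent prior with compact support $\Theta\subset(0,\infty)^3$.

**Proposition 2.** *For each $n\ge4$, the tessellation $T_n$ can be chosen with the following property. Suppose that $k$ independent Poisson processes on $S$ are observed, with intensity $\rho_0$ given by $E(T_n)$ and some $\theta_0\in\Theta$. Then, almost surely, the posterior probability of fewer than $\lfloor4(n-1)/3\rfloor$ cells tends to zero exponentially in $k$. For $n\ge7$, the posterior for the number of cells is therefore inconsistent.*

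*Proof.* We first put $T_n$ in the support of the prior. An edge with interior endpoints can be replaced by an arbitrarily thin trapezoidal cell, with two sides parallel to the edge and with corners on the four neighbouring edges. This preserves (A1). If $pq$ is the dual edge, the operation splits $p$ along the third vertices of the two faces on $pq$.

Let $a,b,c$ be the boundary cells of $T_n$. Every separating triangle other than $abc$ has an edge to which this operation applies. By Lemma 4, finitely many such operations leave only $abc$. The resulting triangulation $H$ is a block with one stacked face, so it is inscribable by Lemma 1.

The graph $H$ can be chosen from the combinatorial type of $T_n$ alone. Realize it by $V(x)$ as in Section 3.5, with $x$ shrunk towards a point $o\in\operatorname{int}S$. The directions of the three unbounded Voronoi edges positively span the plane, so the triangle formed by the three boundary vertices contains $o$ in its interior. Start the construction of $T_n$ with the segments from $o$ to these vertices.

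Then $T_n$ is a limit of deformations of $V(x)$ with undisplaced boundary vertices. Validity of such a configuration is an open condition, so every neighbourhood of $T_n$ has positive prior probability. The same follows for every uniform neighbourhood of $\rho_0$.

The model intensities are equicontinuous, and bounded above and away from zero. Let $A$ be the compact closure in $C(S)$ of those with fewer than $\lfloor4(n-1)/3\rfloor$ cells. A member of $A$ is either constant, or attains its maximum exactly on a Hausdorff limit of the corresponding edge sets. Hence $\rho_0\notin A$ by Theorem 1(a).

The rest is the usual consistency argument. By the strong law of large numbers and equicontinuity, $k^{-1}$ times the log-likelihood ratio of $\rho$ to $\rho_0$ converges almost surely, uniformly in $\rho$, to $-I(\rho)$, where
$$I(\rho)=\int_S\big(\rho_0\log(\rho_0/\rho)-\rho_0+\rho\big)\,\mathrm ds.$$
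The function $I$ is continuous and vanishes only at $\rho_0$. So $\eta=\min_AI>0$, while $\{I<\eta/2\}$ has positive prior probability. The posterior probability of $A$ is therefore $O(e^{-k\eta/4})$. ∎

### 4.2. Cross-sections through a grain structure

The second application in [2] is a cross-section of a metal, for which a natural idealization is a planar section of a spatial Poisson–Voronoi tessellation. Chiu, van de Weygaert and Stoyan [4] showed that such a section is not a Voronoi tessellation. We show that displacing vertices does not remove the discrepancy.

**Proposition 3.** *Let $Y_j$ be the section of a homogeneous Poisson–Voronoi tessellation of $\mathbb R^3$ by the square $[-j,j]^2\times\{0\}$. There is a constant $\delta>0$ such that, almost surely for all large integers $j$, every deformed Voronoi tessellation which covers $Y_j$, or is sufficiently close to $Y_j$, has at least $|Y_j|+\delta j^2$ cells.*

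*Proof.* By general position, $Y_j$ is almost surely a tessellation satisfying (A1).

Let $e_1,e_2,e_3$ be planar unit vectors with sum zero. Put $f_0=1$ and $f_i(s)=\langle s,e_i\rangle$, and add the three functions $(f_0+f_i+f_{i'})/3+\varepsilon$, $1\le i<i'\le3$. Divide the plane according to which of these seven functions is largest.

The first four functions alone give a triangle with vertices $-2e_i$, surrounded by three cells. For small $\varepsilon>0$, the other three truncate these vertices. The first four cells then form a frame with six walls, all visible in the disc of radius 3.

Represent each affine function $f(s)=\langle s,a\rangle+b$ by the nucleus $(a/2,h)\in\mathbb R^3$, where $h^2=M-b-\|a\|^2/4$ and $M$ is a common large constant. Its squared distance from $(s,0)$ is $\|s\|^2+M-f(s)$. So our pattern is the section of the Voronoi tessellation of seven nuclei.

The frame persists under small changes of the nuclei. It also persists when nuclei are added outside a large ball: these do not affect the disc, and the only points of the plane equidistant from three nuclei of the frame lie in the disc. Thus the frame is present on an event of positive probability which depends only on the Poisson points in that ball.

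Translate this event along a planar lattice sparse enough for the balls to be disjoint. The events are independent and give disjoint frames. By the strong law, $Y_j$ eventually contains at least $\delta j^2$ of them. Each contributes $6-8+3=1$ to (1). ∎

## 5. Generalizations

**Remark 5.1.** For covers, the proof of Proposition 1 uses only (D). That lower bound therefore holds for images of Voronoi tessellations under arbitrary homeomorphisms of $S$, even with curved edges. Changing the template does help: the examples in Sections 2.2 and 4.2 are Laguerre tessellations, so a Laguerre template, as permitted by [2, Remark 4.4], reproduces them with no extra cells.

**Remark 5.2.** Theorem 1(b) places no bound on the displacements, and the additional edges need not lie near $E(T)$. For Hausdorff approximation we have proved only the lower bound, and we do not know whether $4n/3$ cells always suffice. Nor do we know whether the term $r$ in Theorem 1(b) can be dropped. If $b$ cells meet $\partial S$, then $r\le b-3$, so this term does not affect the constant $4/3$ when $b=o(n)$.
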